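# The Value of the Turn-Off Trigger in Intermittent Spacecraft Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite trigger uses feedback to switch an actuator both on and off. This paper asks how many activations the second trigger saves. The task is to keep the backstepping rate error of a rigid spacecraft in a ball of radius $\rho$ against every lumped disturbance of norm at most $D$. Controllers are deterministic and causal, and each activation holds one torque vector. Let $J_1\le J_2\le J_3$ be the principal moments of inertia. If each pulse width is fixed at turn-on, the best worst-case mean time between activations is $J_1\rho/D$, which periodic control attains. We prove that a turn-off trigger improves on this if and only if $J_1<J_2$. The improvement factor is at most $3/2$, and equals $3/2$ when $J_2\ge4J_1$. On an explicit region of inertias with nonempty interior, the optimum is exactly $\frac12(J_1+J_2)\rho/D$. For nearly spherical bodies with $J_2=J_3$, it is instead $\sqrt{J_1J_2}\,\rho/D$, up to an error of fourth order in $J_2-J_1$. For every inertia, the optimum is determined within a factor $7/6$. The improvement factors carry over to nonlinear attitude regulation as $\rho\to0$.

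**Index Terms.** Attitude control; intermittent control; event-triggered control; fundamental limits.

## I. INTRODUCTION

Every activation uses up part of an actuator's life, and much of a mission is spent holding an attitude against disturbances. The long-run number of activations needed to hold a given error bound is therefore a basic measure of an intermittent attitude controller.

Intermittent schemes differ in which decisions use feedback. Periodic schemes fix both switching times in advance. The event-triggered scheme of Liu et al. [1] triggers the turn-on but presets the width. Ong, Bahati and Ames [2] trigger both ends of a held pulse. Lei et al. [3], [4] developed such a composite mechanism for attitude control. In [4], the starting point of this paper, the turn-on trigger guards a bound on the backstepping rate error, and a preset width is identified as a possible cause of frequent triggering. These works address stability and safety. They do not determine what the second trigger gains over the best controller without it.

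Related comparisons exist in other settings. For integrators driven by white noise, event triggering outperforms periodic sampling [5], [6], and event-based actuation with a quadratic cost is studied in [7]. In contrast, Antunes and Hespanha [8] show, in discrete time and under technical assumptions, that event triggering cannot improve both the $\ell_2$ gain and the worst-case transmission rate of optimal periodic control. Gleizer and Mazo [9] compute the smallest average inter-sample time of a given linear event-triggered loop. Garulli, Giannitrapani and Leomanni [10] design limit cycles with few switchings under a constant disturbance. Khojasteh et al. [11] exploit the information carried by event times.

To our knowledge, the worst-case value of a turn-off trigger has not been determined. The contributions are as follows.

**1.** We bound the mean time between activations for all deterministic causal controllers with held pulses. The turn-on trigger alone gains nothing over periodic control in the worst case. Both triggers together gain at most the factor $\min\{\frac32,\frac{J_1+J_2}{2J_1}\}$.

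**2.** We construct explicit triggers that attain this factor on two regions of inertias, and that give a strict gain whenever $J_1<J_2$. We also show that the factor is not always attainable. Outside those regions and the case $J_1=J_2$, we obtain two-sided bounds rather than the exact value.

*Notations.* The Euclidean norm is $\|\cdot\|$, and $\hat y=y/\|y\|$. Coordinates refer to the principal axes $e_1,e_2,e_3$, and $x_\perp=(x_2,x_3)$. The letter $n$ always denotes a unit vector.

## II. PROBLEM FORMULATION

### A. System Modeling

As in [4], the error quaternion $(q_{ev},q_{e0})$ and the rate error $\omega_e$ satisfy
$$\dot q_{ev}=\tfrac12(q_{e0}I+q_{ev}^\times)\omega_e,\qquad J\dot\omega_e=\Omega_e+u+d, \tag{1}$$
where $\Omega_e$ collects the gyroscopic and reference terms. For a virtual control $\omega_v$, the backstepping error $z=\omega_e-\omega_v$, called $z_2$ in [4], obeys
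$$J\dot z=u+w,\qquad w=d+\Omega_e-J\dot\omega_v. \tag{2}$$
We first study the layer (2) and return to (1) in Corollary 1.

**Assumption 1.** The inertia $J=\operatorname{diag}(J_1,J_2,J_3)$ is known, and $0<J_1\le J_2\le J_3$.

**Assumption 2.** The lumped disturbance $w$ may be any measurable signal with $\|w\|\le D$.

### B. Constraint Description

*1) Error bound.* A controller is *safe* if it keeps $\|z(t)\|\le\rho$ for all $t$ and all disturbances, from a given initial state in this ball. This is the steady-state envelope of the turn-on trigger in [4], with $\rho^2=\rho_\infty$.

*2) Held pulses.* A controller selects times $t_k^{\rm on}<t_k^{\rm off}\le t_{k+1}^{\rm on}$ with no finite accumulation point. It applies a constant vector $u_k$ on $[t_k^{\rm on},t_k^{\rm off})$ and zero otherwise. All axes switch together, and every new held vector counts as an activation.

Controllers are deterministic and causal: the events in $[0,t]$, and the vectors chosen at them, depend only on the motion on $[0,t]$. We call this the *composite* class. A controller has *preset width* if $t_k^{\rm off}$ is decided at $t_k^{\rm on}$, possibly using the whole past.

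### C. Control Objective

Let $N(t)$ count the turn-ons in $[0,t]$. Define $\Lambda$ by
$$\frac{\rho}{D}\,\Lambda=\sup_{\text{safe controllers}}\ \inf_w\ \liminf_{t\to\infty}\frac{t}{N(t)}. \tag{3}$$
Define $\Lambda_{\rm pre}$ in the same way over preset-width controllers. The value of the turn-off trigger is $\Lambda/\Lambda_{\rm pre}$. No limit on torque or width is imposed in (3). Theorem 1 states the limits that our designs respect.

## III. MAIN DESIGN

Measure torque in units of $D$ and time in units of $J_1\rho/D$. With $x=Jz/(J_1\rho)$, the problem becomes
$$\dot x=u+w,\qquad \|w\|\le1,\qquad x\in\mathcal E=\{x:\|A^{-1}x\|\le1\},$$
where $A=J/J_1=\operatorname{diag}(1,s,s_3)$. Note that $x\in\mathcal E$ exactly when $n\cdot x\le\|An\|$ for all $n$. Put
$$\delta=s-1,\qquad m=(1+s)/2.$$

A *cycle* runs from one turn-on to the next. Within a cycle, time starts at $0$, the initial state is $y$, and the final state is $y'$.

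Some designs decrease the entries of $A$. They then operate on a smaller ellipsoid, which we again call $\mathcal E$. Each design begins with the pulse $u=-x(0)$ of width $1$. By convexity this pulse is safe, and it ends in the unit ball. The actuator then rests until $x\in\partial\mathcal E$, and all later pulses start on $\partial\mathcal E$.

### A. Composite Trigger Mechanism Design

The pulse $\mathsf P(e,\kappa,T)$ has three parameters: a unit vector $e$, a number $\kappa\in[0,\frac25]$ and a time $T>0$. Let $r=\|y\|\ge1$, and let $\psi\in[0,\pi/2]$ be the angle between the lines of $y$ and $e$. Set
$$C=\cos2\psi,\quad S=\sin2\psi,\quad \mu=\kappa(1+C),\quad b=2(\hat y\cdot e)e-\hat y,\quad \Pi=I-\hat y\hat y^{\mathsf T}.$$
The held torque is
$$u=-y/\tau,\qquad \tau=\min\Big\{r,\ \frac{T}{1+\kappa/r}\Big\}.$$

*1) Turn-off trigger.* Define
$$\phi(t)=\hat y\cdot x(t)+\frac{\kappa\,b\cdot\Pi x(t)}{\max(t,\mu)},\qquad \phi(0)=r.$$
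The actuator turns off at the first zero of $\phi$ or at $t_*=\tau(1+\kappa/r)\le T$, whichever comes first. Call this time $\theta$.

*2) Turn-on trigger.* The next turn-on is at the first $t\ge T$ with $x(t)\in\partial\mathcal E$.

We call $\mathsf P(e_1,0,1)$ the *plain pulse*.

### B. Control Law Derivation

**Law H** (harmonic mean, $s\le\frac95$). Replace $s_3$ by $s$. Always use $\mathsf P(e_1,\frac\delta2,1+\frac\delta2\cos^2\psi)$.

**Law G** (geometric mean, $s\le\frac75$). Replace $s_3$ by $s$. Alternate the plain pulse with $\mathsf P(e,\delta,s/r)$, where $e$ is chosen as follows. Take a plane $\mathcal P$ through the origin containing $e_1$ and $y$, and a unit vector $n_0\in\mathcal P$ orthogonal to $y$. Let $O$ be the rotation about the normal of $\mathcal P$ that takes $n_0$ to $An_0/\|An_0\|$. On $\mathcal P$, the map $O^{\mathsf T}(I-2e_1e_1^{\mathsf T})$ is a reflection. Write it as $I-2ee^{\mathsf T}$ with $e\in\mathcal P$.

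**Law A** (arithmetic mean, $s\le\frac76$ and $s_3^{-2}\le1-4\delta$). Let
$$g(y)=\min\{2\delta(1-\hat y_1^2),\ \tfrac\delta2+\delta(1-\hat y_2^2)\}. \tag{4}$$
If the first entry is the minimum, use $\mathsf P(e_1,2\delta,s-2\delta\sin^2\psi)$. Otherwise use $\mathsf P(e_2,\delta,1-\delta)$.

**Law S** (slender bodies, $s\ge4$). Replace $s$ and $s_3$ by $4$, and put $p=|y_1|$. If $p^2\le\frac23$, use the plain pulse. Otherwise hold $u=-y/p$ until $x_1=0$ or $t=3p/2$, and then rest until $x\in\partial\mathcal E$.

## IV. OPTIMALITY ANALYSIS

### A. Main Theorem

**Theorem 1.** *Consider (2) under Assumptions 1 and 2, with $\|z(0)\|\le\rho$.*

*(a) $\Lambda_{\rm pre}=J_1$, and periodic pulses attain this value.*

*(b) For every inertia, $\Lambda\le\min\{\frac12(J_1+J_2),\frac32J_1\}$.*

*(c) For every inertia, $\Lambda\ge\min\{\frac{2J_1J_2}{J_1+J_2},\frac97J_1\}$.*

*(d) If $J_2\le\frac75J_1$, then $\Lambda\ge\sqrt{J_1J_2}$. If also $J_3=J_2$, then for an absolute constant $c$,*
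$$\Lambda\le\sqrt{J_1J_2}+c\,(J_2-J_1)^4/J_1^3.$$

*(e) If $J_2\le\frac76J_1$ and $J_3^2(5J_1-4J_2)\ge J_1^3$, then $\Lambda=\frac12(J_1+J_2)$.*

*(f) If $J_2\ge4J_1$, then $\Lambda=\frac32J_1$.*

*The laws of Section III achieve the lower bounds in (c)–(f) with torques of norm at most $2DJ_3/J_1$, widths at most $\frac32J_1\rho/D$, and a positive minimum time between turn-ons.*

*Proof.* See Appendices A–E. ∎

By (a)–(c), $\Lambda>\Lambda_{\rm pre}$ if and only if $J_1<J_2$. The bounds in (b) and (c) differ by a factor of at most $7/6$.

For the nonlinear system, note that the virtual control of [4] reduces to $\omega_v=-Kq_{ev}$, with a constant $K>0$, when $q_{e0}>0$ and $\|q_{ev}\|\le P_b$. Here $P_b<1$ is the breakpoint of its saturation function.

**Corollary 1.** *Consider (1) with a fixed target attitude, this virtual control, and arbitrary measurable $d$ with $\|d\|\le D_m$. Suppose that $\rho<KP_b$ and $F:=J_3\rho(K+4\rho)<D_m$. Let initially $\|z\|\le\rho$, $\|q_{ev}\|\le\rho/K$ and $q_{e0}>0$.*

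*Then every safe controller keeps $\|q_{ev}\|\le\rho/K$ and $\|\omega_e\|\le2\rho$. The optimal worst-case mean time between activations lies between*
$$\frac{\Lambda\rho}{D_m+F}\quad\text{and}\quad\frac{\Lambda\rho}{D_m-F}.$$
*The same holds for preset widths with $J_1$ in place of $\Lambda$. The ratio of the two optima is therefore $\Lambda/J_1+O(\rho)$ as $\rho\to0$.*

*Proof.* See Appendix F. ∎

### B. Further Discussion on the System's Behavior

The mean in (e) has a simple explanation. By choosing when to turn off, the controller corrects the state a second time, but only along the held torque. The disturbance answers by pushing at right angles. A pulse along $e_1$ forces it onto $e_2$, where reaching the boundary takes time $J_2\rho/D$. The next pulse acts along $e_2$ and exposes $e_1$, where the time is $J_1\rho/D$. The two times alternate.

The main work is to prevent the disturbance from doing better along oblique directions. This is not always possible. The arithmetic and geometric means differ at second order in $J_2-J_1$, so (d) shows that (e) is false without a condition on $J_3$.

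## V. EXAMPLES AND ANALYSIS

The following values come directly from Theorem 1. No simulation is involved.

| $J_1:J_2:J_3$ | Parts used | $\Lambda/\Lambda_{\rm pre}$ |
|---|---|---|
| $2:2:3$ | (b), (c) | exactly $1$ |
| $10:11:13$ | (e) | exactly $1.05$ |
| spacecraft of [4], about $1.9:2.6:2.8$ | (b), (d) | between $1.169$ and $1.185$ |
| $2:4:5$ | (b), (c) | between $9/7$ and $3/2$ |
| $1:5:5$ | (f) | exactly $3/2$ |

Take the spacecraft of [4] with its threshold $\rho^2=10^{-5}$, and suppose $D=2\times10^{-3}$ N·m. The best preset-width controller guarantees one activation per $3.00$ s on average. Law G guarantees $3.51$ s, and no composite controller can guarantee $3.56$ s.

## VI. CONCLUSION

For the steady-state error bound studied here, the entire worst-case advantage of composite triggering over periodic control disappears if the turn-off trigger is removed. The advantage exists exactly when the two smallest moments of inertia differ. It saves at most one activation in three, and saves exactly that many when $J_2\ge4J_1$. The exact value for the remaining inertias is open, as is the problem in which only the attitude error is constrained.

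## VII. APPENDIX: PROOFS

We use the standard potential argument for mean-payoff games [12]. Let $g$ be bounded. If a safe controller ensures that every cycle has length
$$t\ge\lambda+g(y')-g(y), \tag{5}$$
then summing over cycles gives $\Lambda/J_1\ge\lambda$.

Conversely, suppose that for every $y\in\mathcal E$ and every held torque, the disturbance can ensure
$$t\le\lambda+g(x(t))-g(y) \tag{6}$$
as long as the cycle lasts and $x\in\mathcal E$. A safe controller must then keep turning on, and summing gives $\Lambda/J_1\le\lambda$. Since the controller is deterministic and causal, these responses concatenate into one admissible signal $w$.

Throughout, $W(t)=\int_0^tw$, so that $\|W(t)\|\le t$.

### A. Bounds for All Controllers: Parts (a) and (b)

*Preset width.* The periodic pulse $u=-y$ of width $1$ gives $x(t)=(1-t)y+W(t)\in\mathcal E$. Hence $\Lambda_{\rm pre}\ge J_1$.

For any preset-width controller, the undisturbed motion $x^0(t)$ in the absence of a further turn-on is determined at turn-on. Fix $\epsilon>0$ and take $w=\pm e_1$ with the sign of $x^0_1(1+\epsilon)$. Then $|x_1(1+\epsilon)|>1$ unless the cycle ends earlier. This proves (a).

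*The bound $3/2$.* By symmetry let $y_1\ge0$, and put $v=-u_1$. We verify (6) with $g(x)=|x_1|$ and $\lambda=\frac32$. During the pulse there are two cases.

- If $v\ge y_1$, take $w=-e_1$. Then $x_1=y_1-(1+v)t$, so $t-|x_1|\le y_1/(1+v)\le\frac12\le\frac32-y_1$.
- If $v<y_1$, take $w=e_1$. Then $x_1=y_1+(1-v)t\ge y_1$, and $x_1\le1$ forces $t\le1$.

After turn-off, push outward along $e_1$. Both sides of (6) then grow at rate $1$.

*The bound $m$.* Project all vectors onto the $(e_1,e_2)$ plane. Put $\bar A=\operatorname{diag}(1,s)$ and $g(x)=\frac12x^{\mathsf T}\bar A^{-1}x$. Write $y=\bar Ap$ with $\|p\|\le1$.

Take $w=n$ in this plane, with $n\cdot u=0$ and $n\cdot y\ge0$. Whatever the turn-off time, $t=n\cdot x(t)-n\cdot y$. Since $n\cdot x\le g(x)+\frac12n^{\mathsf T}\bar An$,
$$t\le g(x(t))-g(y)+\tfrac12(n-p)^{\mathsf T}\bar A(n-p).$$
We must bound the last quadratic form by $\operatorname{tr}\bar A=2m$. By convexity along the ray through $p$, it suffices to treat $p=0$, which is clear, and $\|p\|=1$. For unit vectors in the plane, expansion in an orthonormal basis containing $n$ gives
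$$n^{\mathsf T}\bar An+p^{\mathsf T}\bar Ap-2(n\cdot p)\,n^{\mathsf T}\bar Ap=\big(1-(n\cdot p)^2\big)\operatorname{tr}\bar A.$$
Because $n^{\mathsf T}\bar Ap\ge0$, the left side is at least $(n-p)^{\mathsf T}\bar A(n-p)$. This proves (b).

### B. The Effect of One Pulse

The following estimate is in the spirit of ellipsoidal bounds on reachable sets [13], here combined with a stopping rule.

**Lemma 1.** *For the pulse $\mathsf P(e,\kappa,T)$ from $y\in\partial\mathcal E$, put $h(n)=\kappa(\sin^2\psi-(n\cdot e)^2)$. Suppose that*
$$T+h(n)\le\|An\|\quad\text{for all }n, \tag{7}$$
$$\kappa\Big[\frac{(1+C)(1+\kappa/r)}{T}+\frac Sr\Big]\le1. \tag{8}$$
*Then $x(t)\in\mathcal E$ throughout the cycle, and from turn-off to the end of the cycle,*
$$n\cdot x(t)\le t+h(n)\quad\text{for all }n. \tag{9}$$

*Proof.* First,
$$\mu/\tau+\kappa S/r\le1. \tag{10}$$
If $\tau=r$, this follows from $\kappa(1+C+S)\le\frac25(1+\sqrt2)<1$. Otherwise it is (8). In particular, $\mu\le\tau\le t_*\le T$.

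Changing the sign of $e$ if necessary, write $\hat y=\cos\psi\,e+\sin\psi\,e'$ with a unit vector $e'\perp e$. Then $b=\cos\psi\,e-\sin\psi\,e'$ and $\|\Pi b\|=S$. The matrix
$$M=-\kappa(\hat yb^{\mathsf T}+b\hat y^{\mathsf T})=2\kappa(\sin^2\psi\,e'e'^{\mathsf T}-\cos^2\psi\,ee^{\mathsf T})$$
satisfies $M+\mu I\succeq0$ and
$$\tfrac12n^{\mathsf T}Mn=-\kappa(n\cdot\hat y)(n\cdot b)\le h(n). \tag{11}$$

The function $\phi$ is continuous, including when $\mu=0$, since then $\kappa S=0$. Hence $\phi\ge0$ during the pulse.

For $0<t\le\theta$ we have $x=(1-t/\tau)y+W$, so $\|\Pi x\|\le t$. Put $\sigma=\max(t,\mu)$ and $v=\Pi x/\sigma$. Then $\|v\|\le1$, $v^{\mathsf T}Mv=0$, and
$$x-\phi\hat y=(M+\sigma I)v.$$
Since $M+\sigma I\succeq0$,
$$n\cdot(x-\phi\hat y)\le\tfrac12n^{\mathsf T}(M+\sigma I)n+\tfrac12v^{\mathsf T}(M+\sigma I)v\le h(n)+\tfrac12\big(\sigma+\|\Pi x\|^2/\sigma\big). \tag{12}$$

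**1. Safety during the pulse.** If $n\cdot y\le0$, then (12) gives
$$n\cdot x\le h(n)+\sigma\le h(n)+T\le\|An\|.$$
If $n\cdot y\ge0$, use instead $n\cdot x\le t+(1-t/\tau)\,n\cdot y$. This bound is affine in $t$. At $t=0$ it is at most $\|An\|$. At $t=t_*$, by (11), it equals
$$t_*-\kappa\,n\cdot\hat y\le t_*+h(n)\le\|An\|.$$
Thus $x\in\mathcal E$ on $[0,\theta]$. If $\theta=t_*$, the same two estimates prove (9) at $\theta$, since $\sigma(t_*)=t_*$.

**2. Turn-off at a zero of $\phi$.** If $\theta\ge\mu$, then (12) gives (9) at $\theta$. Suppose $\theta<\mu$. We have $\hat y\cdot x=-\kappa\,b\cdot v\le\kappa S$. By (10) and $\tau\le r$,
$$\hat y\cdot W(\theta)\le\kappa S-r(1-\theta/\tau)\le-\frac r\tau(\mu-\theta)\le-(\mu-\theta).$$
Therefore $\|\Pi x\|^2\le\theta^2-(\mu-\theta)^2=\mu(2\theta-\mu)$, and (12) again gives (9) at $\theta$.

**3. The rest phase.** Now $\|\dot x\|\le1$, so (9) persists. With (7), it gives safety up to time $T$. After that, the turn-on trigger gives safety. ∎

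The plain pulse satisfies (7) and (8). Its cycle therefore has length $t\ge\|y'\|$.

To check (8) we will use
$$\frac{7(1+C)}{6+C}+S\le\frac{98+63C+80S}{80}<\frac52. \tag{13}$$
The first inequality is equivalent to $(3C-2)^2\ge0$. The second follows from $63^2+80^2<102^2$.

### C. The Three Means: Lower Bounds in Parts (c), (d) and (e)

**Law H.** Here $\kappa=\delta/2\le\frac25$. Condition (7) holds because
$$T+h(n)=1+\kappa(1-n_1^2)\le n^{\mathsf T}An\le\|An\|.$$
For fixed $\psi$, the left side of (8) is largest at $r=1$ and $\kappa=\frac25$. There it is $\frac25$ times the left side of (13), so (8) holds.

Write $y'=Ap$ with $\|p\|=1$, and take $n=p$ in (9). This gives
$$t\ge m+\kappa(\hat y_1^2-p_1^2).$$
With $\zeta=p_1^{-2}-1$,
$$p_1^2-(\hat y'_1)^2=\frac{(s^2-1)\zeta}{(1+\zeta)(1+s^2\zeta)}\le\frac{s-1}{s+1},$$
and this bound is trivial if $p_1=0$. Hence (5) holds with $g(y)=-\kappa\hat y_1^2$ and
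$$\lambda=m-\frac{(s-1)^2}{2(s+1)}=\frac{2s}{1+s}.$$
For $s>\frac95$, replace $s$ by $\frac95$, which gives $\lambda=\frac97$. This proves (c).

**Law G.** Assume $\delta>0$, as (a) covers $\delta=0$. Since $r^{-2}=\hat y_1^2+(1-\hat y_1^2)/s^2$,
$$\|An_0\|^2=1-\hat y_1^2+s^2\hat y_1^2=s^2/r^2=T^2. \tag{14}$$
Let $a=\delta/2$, and let $\beta$ be the angle of $O$. On $\mathcal P$ we have $A=mI+a(I-2e_1e_1^{\mathsf T})$, and so $O^{\mathsf T}A=mO^{\mathsf T}+a(I-2ee^{\mathsf T})$. On the normal of $\mathcal P$, the map $O^{\mathsf T}A$ is multiplication by $s=m+a$. Therefore
$$\|An\|\ge n^{\mathsf T}O^{\mathsf T}An\ge m\cos\beta+a-\delta(n\cdot e)^2,$$
with equality throughout at $n_0$. Since $(n_0\cdot e)^2=\sin^2\psi$, the right side equals $T+h(n)$. This proves (7) and shows that $T=m\cos\beta+aC$.

On $\mathcal P$, the map $O^{\mathsf T}A$ has the eigenvalue $T$, determinant $s$ and trace $2m\cos\beta$. Its other eigenvalue is thus $r=s/T=m\cos\beta-aC$. It follows that
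$$(1+C)(r+\delta)+ST\le m+\delta+sC+mS+aC(S-C)\le m+\delta+\sqrt{s^2+m^2}+\frac a4.$$
For $\delta\le\frac25$, the right side is at most $1.65+\sqrt{3.4}<3.5\le s/\delta$. Since $rT=s$, this is (8).

A plain cycle ending at distance $r$ from the origin lasts at least $r$. The following cycle lasts at least $T=s/r$. Each pair of cycles therefore lasts at least $r+s/r\ge2\sqrt s$. This proves the lower bound in (d).

**Law A.** Call the pulses with $e=e_1$ and $e=e_2$ types 1 and 2.

For type 1, $T+h(n)=s-2\delta n_1^2\le n^{\mathsf T}An$, so (7) holds. Here $T=1+\delta C$, and the left side of (8) is largest at $r=1$ and $\delta=\frac16$. By (13), it is at most $\frac13\cdot\frac87\cdot\frac52<1$.

For type 2, $T+h(n)\le1$, and the left side of (8) is at most $\frac16(\frac{14}5+1)<1$. Lemma 1 thus applies to both types.

We prove (5) with $\lambda=m$ and the potential (4). Let $t$ be the cycle length and put $R=t+\kappa\sin^2\psi$. By the rule that selects the type, (5) reads
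$$R\ge m+g(y')\ \text{ for type 1},\qquad R\ge1+g(y')\ \text{ for type 2}. \tag{15}$$

Let $X=RI-\kappa ee^{\mathsf T}$. This matrix is diagonal, and it is positive definite because $R\ge T>\kappa$. By (9), $n\cdot y'\le n^{\mathsf T}Xn\le\|Xn\|$ for all $n$. Hence $\|X^{-1}y'\|\le1=\|A^{-1}y'\|$. With $\alpha_i=(\hat y'_i)^2$, this says
$$\Phi(R):=\sum_{i=1}^3\alpha_i\big(X_{ii}^{-2}-A_{ii}^{-2}\big)\le0.$$
The function $\Phi$ is strictly decreasing on $(\kappa,\infty)$. It suffices to find $R_0$, at least as large as the relevant right side of (15), with $\Phi(R_0)\ge0$. We repeatedly use tangent-line bounds for the convex function $\xi\mapsto\xi^{-2}$, together with $s_3^{-2}\le1-4\delta$.

**1. Type 1.** Take $R_0=s+\delta(1-\alpha_2)\ge m+g(y')$. Then $R_0-2\delta=1-\delta\alpha_2$, and
$$(R_0-2\delta)^{-2}-1\ge2\delta\alpha_2,\qquad R_0^{-2}-s^{-2}\ge-2\delta(1-\alpha_2),\qquad R_0^{-2}-s_3^{-2}\ge2\delta\alpha_2.$$
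With weights $\alpha_1,\alpha_2,\alpha_3$, the right sides sum to zero.

**2. Type 2 with $\alpha_1\ge\frac12$.** Take $R_0=1+2\delta(1-\alpha_1)\le s$, and put $\gamma=(R_0+1)/R_0^2\le2$. Then
$$R_0^{-2}-1=-2\delta\gamma(1-\alpha_1).$$
The number $Y=R_0-\delta$ satisfies $s-Y=2\delta\alpha_1$, $s+Y=R_0+1$ and $sY=R_0+\delta(R_0-s)\le R_0$. Consequently
$$Y^{-2}-s^{-2}\ge2\delta\gamma\alpha_1.$$
Also $R_0^{-2}-s_3^{-2}\ge4\delta\alpha_1\ge2\delta\gamma\alpha_1$. The weighted right sides again sum to zero.

**3. Type 2 with $\alpha_1<\frac12$.** Put $\eta=\delta\min(1-2\alpha_1,\alpha_3)\ge0$ and $R_0=s+\eta$. Since $\frac12-\alpha_2\le\alpha_3$, we have $R_0\ge1+g(y')$. With $\gamma=1-s^{-2}\in[0,2\delta]$, the three differences in $\Phi(R_0)$ are at least $-\gamma-2\eta$, $\gamma-2\eta$ and $2\delta-2\eta$. Thus
$$\Phi(R_0)\ge\gamma(\alpha_2-\alpha_1)+2\delta\alpha_3-2\eta\ge2\delta\min(\alpha_3,1-2\alpha_1)-2\eta=0.$$

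This proves (15). Together with (b), it proves (e).

### D. Slender Bodies: Part (f)

Take $A=\operatorname{diag}(1,4,4)$ and, by symmetry, $y_1=p\ge0$. Put $q=\sqrt{1-p^2}$, so that $\|y_\perp\|=4q$. We show that Law S is safe and that after turn-off,
$$n\cdot x\le t+\tfrac32\|n_\perp\|^2+\tfrac32q^2-\tfrac12\quad\text{for all }n. \tag{16}$$
Taking $n=A^{-1}y'$ then gives $t\ge\frac32+\frac32q'^2-\frac32q^2$, where $q'=\|y'_\perp\|/4$. This is (5) with $\lambda=\frac32$.

If $q^2\ge\frac13$, Lemma 1 for the plain pulse gives both claims. Otherwise, during the pulse,
$$x=(1-t/p)y+W,\qquad x_1\ge0.$$
Put $\Delta=p-x_1$. Then $W_1=t-\Delta$, so $0\le\Delta\le p$ and $\|W_\perp\|^2\le\Delta(2t-\Delta)$.

*Safety.* For $t\le p$, the state lies in the convex hull of $y$ and the unit ball. For $p\le t\le3p/2$, we have $2t-\Delta\le2(2p-\Delta)$. The Cauchy–Schwarz inequality gives
$$\|x_\perp\|^2\le\big(2q+\sqrt{2\Delta(2p-\Delta)}\big)^2\le6\big(q^2+\Delta(2p-\Delta)\big)=6(1-x_1^2).$$
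So $x\in\mathcal E$. It remains to prove (16) at turn-off, since it persists during rest.

*Turn-off at $x_1=0$.* Here $\Delta=p$, so $p/2\le t\le3p/2$ and $\|x\|\le2q+\sqrt{2t-p}$. Since $p\ge1-q^2$,
$$\|x\|^2\le3(2q^2+2t-p)\le3(3q^2+2t-1).$$
Now $n\cdot x\le\frac32\|n_\perp\|^2+\frac16\|x\|^2$ gives (16).

*Turn-off at $t=3p/2$.* As $x_1\ge0$, we may assume $n_1\ge0$. With $\xi=\|n_\perp\|$,
$$n\cdot x\le t-\tfrac12n_1p+2q\xi.$$
Inserting $n_1p\ge n_1^2p^2\ge1-\xi^2-q^2$ and $2q\xi\le q^2+\xi^2$ gives (16). Together with (b), this proves (f).

Finally, every pulse $\mathsf P$ used by the four laws has $\frac56\le T\le\frac75$ and $\tau>\frac12$. The other pulse of Law S has $p>\sqrt{2/3}$ and width in $[p/2,3p/2]$. Since $\|y\|\le J_3/J_1$, the last assertion of Theorem 1 follows.

### E. The Case $J_2=J_3$: Upper Bound in Part (d)

By (b), it suffices to treat small $\delta$ and then enlarge $c$. All implied constants are absolute. For unit vectors $\nu$ and $n$, set
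$$r(\nu)=\|A^{-1}\nu\|^{-1},\qquad P(\nu)=\max\{0,\ s/r(\nu)-\sqrt s\},$$
$$H(n)=\max_\nu\,[\,r(\nu)\,n\cdot\nu+P(\nu)\,].$$
The functions $r$ and $P$ are even and $O(\delta)$-Lipschitz on the sphere, and $P=O(\delta)$. Rotating $\nu$ together with $n$ shows that $H$ is also $O(\delta)$-Lipschitz. It is even, and $H\ge1$.

We claim that
$$\|An\|\ge\sqrt s\quad\Longrightarrow\quad H(n)\le\|An\|+O(\delta^4). \tag{17}$$
Terms of the maximum with $P(\nu)=0$ are at most $\|An\|$. For any other term, let $r=r(\nu)<\sqrt s$, and let $\chi$ be the angle between $n$ and $\nu$. The term equals
$$\sqrt s+\frac{(\sqrt s-r)^2}{r}-r(1-\cos\chi).$$
Both $r(n)$ and $\|An\|$ equal $1+\delta(1-n_1^2)+O(\delta^2)$. Hence $0<\sqrt s-r\le O(\delta^2+\delta\chi)$. The middle term is therefore $O(\delta^4)+O(\delta^2)\chi^2$, and the last term absorbs $O(\delta^2)\chi^2$. This proves (17).

Write a point of $\mathcal E$ as $\ell\,r(\nu)\nu$ with $0\le\ell\le1$, and give it the potential $g=\ell(\frac12-P(\nu))$. Then
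$$n\cdot x-g(x)\le H(n)-\tfrac12\quad\text{on }\mathcal E.$$

Let a cycle start at $y=\ell\,r(\nu)\nu$ with torque $u$. By (14) and continuity, $\|An\|$ takes every value between $s/r(\nu)$ and $s$ on the unit circle orthogonal to $\nu$. Choose $n_*$ on this circle with $\|An_*\|=\sqrt s+P(\nu)$.

The half circle from $n_*$ through $\nu$ to $-n_*$ contains a vector orthogonal to $u$. Write it as $n=\pm\cos\chi\,n_*+\sin\chi\,\nu$ with $\chi\in[0,\pi/2]$. By (17), for some $L=O(\delta)$,
$$H(n)\le\sqrt s+P(\nu)+L\sin\chi+O(\delta^4).$$
Take $w=n$. Then $t=n\cdot x-n\cdot y$, and so
$$t-g(x)+g(y)\le\sqrt s+O(\delta^4)+(1-\ell)\big(P(\nu)-\tfrac12\big)+\big(L-\ell\,r(\nu)\big)\sin\chi.$$
The sum of the last two terms is affine in $\ell$. For small $\delta$ it is nonpositive at $\ell=0$ and at $\ell=1$. Thus (6) holds with $\lambda=\sqrt s+O(\delta^4)$, which completes the proof of Theorem 1. ∎

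### F. Proof of Corollary 1

While $\|z\|\le\rho$ and $\|q_{ev}\|\le P_b$,
$$\frac{d}{dt}\|q_{ev}\|^2=q_{e0}\,q_{ev}\cdot(z-Kq_{ev})\le q_{e0}\|q_{ev}\|(\rho-K\|q_{ev}\|).$$
Hence $\|q_{ev}\|\le\rho/K$ and $q_{e0}>0$ persist. It follows that $\|\omega_e\|\le2\rho$ and $\|\dot q_{ev}\|\le\rho$. For a fixed target, $\Omega_e=-\omega_e\times J\omega_e$. The drift $f=\Omega_e-J\dot\omega_v$ therefore satisfies $\|f\|\le F$.

The attitude, and hence $f$, is a causal function of $z$. A safe controller for (1) thus defines a safe controller for (2) with $D=D_m-F$, because any such $w$ is realized by $d=w-f$. This gives the upper bound.

Conversely, take a safe controller for (2) with $D=D_m+F+\epsilon$ and apply it to (1). By continuity, $\|d+f\|\le D$ would hold slightly beyond any first exit from the ball, so no exit occurs. Letting $\epsilon\to0$ gives the lower bound. Both reductions preserve preset widths. ∎

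### G. Suggestion for Parameter Selection

The gain requires gentle pulses. Suppose that every pulse has norm at least $LD$. If the disturbance pushes along $u$, the normalized state moves on a line at speed at least $L+1$, so the pulse lasts at most $2s_3/(L+1)$. An outward push along $e_1$ then ends the cycle within one more time unit. The guaranteed mean time between activations is therefore at most
$$\frac\rho D\Big(J_1+\frac{2J_3}{L+1}\Big).$$
As $L\to\infty$, this tends to the preset-width value. A turn-off trigger should thus be paired with torques comparable to the disturbance bound, even when much larger torques are available.
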